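\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Controllability of a Mean-Field Stochastic Heat Equation with the Same Control in the Drift and the Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study a linear mean-field stochastic heat equation on $\R^d$ in which one control enters the drift with a gain $\beta(x)$ and the diffusion with a gain $\gamma(x)$. The coefficients are bounded, deterministic and time independent, the elliptic operator is symmetric with Lipschitz principal part, and the coefficient of the state in the noise is a bounded multiple of $\gamma$. Call a function thick if it is bounded away from zero on a thick set. For thick $\gamma$, we first prove that the equation is null controllable if and only if $\beta-s\gamma$ is thick for every real $s$. This includes $\gamma=1$, although no finite-dimensional system with an invertible diffusion gain is null controllable. The small-time cost is at most $\exp(CT^{-1}\log^2(e/T))$, and an example attains this order. We then turn to the case $\beta=\gamma=1$ of Tang and Meng. Here no nonzero state can be steered to zero, but the mean-field terms can create approximate controllability. When the operator reduces by feedback to the one-dimensional Laplacian, we determine the minimal time of approximate controllability and show that it can be any positive number.
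\end{abstract}

\section{Introduction}

Tang and Meng (2016) developed a solution theory and maximum principles for mean-field stochastic partial differential equations (MF-SPDE) and their backward counterparts (MF-BSPDE). Their closing example is a linear-quadratic (LQ) problem for a parabolic equation in which the same control is added to the drift and to the diffusion. Apart from a first-order term, it is the case $\beta=\gamma=1$ of
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dy&=\big[\operatorname{div}(a\nabla y)+cy+\eta\,\E y+\beta u\big]dt+\big[\rho y+\sigma\,\E y+\gamma u\big]dW(t)\quad\text{in }(0,T)\times\R^d,\\
y(0)&=y_0 .
\end{aligned}
\right.
\end{equation}
Their cost penalizes the terminal state. It is therefore natural to ask whether such a control can bring that state to zero.

Finite-dimensional theory suggests that it cannot. If the diffusion gain is invertible, the state equation is a backward equation, and $y(T)=0$ forces $y=0$ by the uniqueness theorem of Buckdahn, Li and Peng (2009). More generally, L\"u and Wang (2026b), extending Peng (1994) and Goreac (2008), show that null or approximate controllability of a linear system with constant coefficients requires an input that moves the drift without adding noise. For mean-field systems, see Goreac (2014) and Sun, Yuan and Zuo (2026).

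For stochastic parabolic equations, Tang and Zhang (2009) proved null controllability with two independent controls, one of which acts on the diffusion in the whole domain. One control acting only on the drift suffices when the noise coefficient is independent of $x$ (L\"u (2011)) or analytic on the torus (L\"u and Wang (2026a)), and can fail when it is smooth (Huang and Liu (2026)). Each of these positive results has a noise-free input. S\^irbu and Tessitore (2001) allow control-dependent noise in Hilbert space and characterize null controllability through a singular Riccati equation. We know of no earlier criterion in terms of the coefficients of \eqref{eq:state} when $\gamma\ne0$, even for $\eta=\sigma=0$.

In this paper we show that a noise-free input is not needed. Suppose that the coefficients are bounded, deterministic and time independent, $a$ is Lipschitz, $\rho$ is a bounded multiple of $\gamma$, and $\gamma$ is thick in the sense of Section 2. Our first result is that \eqref{eq:state} is null controllable, at one time or at all times, if and only if
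\begin{equation}\label{eq:crit}
\beta-s\gamma\ \text{ is thick for every } s\in\R .
\end{equation}
Thus $(\beta,\gamma)=(1,1)$ fails, while $(1+\eps\cos x_1,1)$ succeeds for every $\eps\neq0$. The gains need only be measurable, and both may vanish outside a thick set. Our second result bounds the cost by $\exp(CT^{-1}\log^2(e/T))$ for $T\le1$. In contrast with the usual parabolic bound $e^{C/T}$, the squared logarithm cannot be removed in general.

The third result concerns $\beta=\gamma=1$, with $a=I$ and $c-\rho$ constant. Put $k=\eta-\sigma$. If $k$ is constant, and in particular without mean-field terms, approximate controllability fails at every time. If $k$ is nonconstant, it holds at every time unless $k$ extends to a meromorphic function with poles. In dimension one we express the minimal time through the eigenfunctions of $\Delta+k$, and show that every positive value occurs.

The main external tool is the spectral inequality of Le Balc'h and Martin (2025), which builds on Burq and Moyano (2021). Thickness was identified as the condition for the deterministic heat equation by Egidi and Veseli\'c (2018) and Wang, Wang, Zhang and Zhang (2019). Our iteration in time follows Lebeau and Robbiano (1995) and Miller (2010), and necessity starts from the classical Girsanov obstruction. The new step uses many Wiener chaoses at once. For $\gamma=1$, an unobserved adjoint state $\phi$ produces approximately $(-\beta)^n\phi$ in the $n$-th chaos. Parabolic smoothing makes all these functions nearly band-limited, and we show that this is incompatible with \eqref{eq:crit}.

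Section 2 fixes notation, and Section 3 introduces the adjoint equation. Section 4 proves the observability inequality. Section 5 establishes the criterion and the cost estimates. Section 6 treats the example of Tang and Meng, and Section 7 lists what remains open.

\section{Notations}

Let $W$ be a one-dimensional Brownian motion and $\{\mathscr F_t\}$ its augmented natural filtration. Put $H=L^2(\R^d)$, $V=H^1(\R^d)$ and $V^*=H^{-1}(\R^d)$. The norms of $H$, $L^2(E)$ and $L^2(\Omega;H)$ are $\|\cdot\|$, $\|\cdot\|_E$ and $\|\cdot\|_\Omega$. We use the following spaces:
\begin{itemize}
\item $\mathcal M^2_{\mathscr F}(t,t';X)$: predictable square-integrable $X$-valued processes, with norm $\|\cdot\|_{t,t'}$ when $X=H$;
\item $\mathcal S^2_{\mathscr F}(0,T;H)$: continuous adapted processes $f$ with $\E\sup_t\|f(t)\|^2<\infty$;
\item $\mathcal W=L^2(0,T;V)\cap H^1(0,T;V^*)$, which embeds in $C([0,T];H)$.
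\end{itemize}
The letters $C,C'$ denote positive constants that may change from line to line.

A measurable set $E\subset\R^d$ is \emph{thick} if $\inf_x|E\cap B(x,r)|>0$ for some $r>0$. A function $f\in L^\infty(\R^d)$ is \emph{thick} if $\{|f|\ge\delta\}$ is thick for some $\delta>0$. We quote the following from Le Balc'h and Martin (2025); see Theorems 2.7 and 2.8 in the first arXiv version.

\begin{lem}[{\bf Spectral inequality}]\label{lem:spec}
Let $L=-\operatorname{div}(a\nabla)+c_0$, where $a(x)$ is symmetric, bounded, Lipschitz and uniformly elliptic, and $c_0(x)$ is real and bounded. Put $\Pi_N=1_{(-\infty,N^2]}(L)$. For every thick set $E$ there is $C$ such that
\begin{align}
\|f\|&\le Ce^{CN}\|f\|_E, && N>0,\ f\in\Pi_NH,\label{eq:spec}\\
\|e^{-TL}f\|^2&\le Ce^{C/T}\int_0^T\|e^{-tL}f\|_E^2\,dt, && 0<T<1,\ f\in H.\label{eq:detobs}
\end{align}
\end{lem}

\section{The Controlled Equation and Its Adjoint}

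\begin{ass}\label{ass:1}
All coefficients are real, measurable and bounded, and:
\begin{enumerate}
\item[(i)] (Structure) $a,c,\rho,\beta,\gamma$ depend only on $x$, and $a$ is symmetric, Lipschitz and uniformly elliptic;
\item[(ii)] (Diffusion gain) $\gamma$ is thick, and $\rho=\gamma\rho_1$ with $\rho_1\in L^\infty(\R^d)$;
\item[(iii)] (Mean field) $\eta$ and $\sigma$ are predictable random fields, and $\bar\eta=\E\eta$ depends only on $x$.
\end{enumerate}
\end{ass}

Condition (ii) is automatic when $\gamma=1$. Assumption \ref{ass:1} is enough for the sufficiency of \eqref{eq:crit}. For necessity we add the following.

\begin{ass}\label{ass:2}
The coefficients $\eta$ and $\sigma$ depend only on $x$.
\end{ass}

For $y_0\in H$ and $u\in\mathcal M^2_{\mathscr F}(0,T;H)$, equation \eqref{eq:state} has a unique solution in $\mathcal S^2_{\mathscr F}(0,T;H)\cap\mathcal M^2_{\mathscr F}(0,T;V)$, depending continuously on $(y_0,u)$; see Tang and Meng (2016, Section 3).

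\begin{defn}
Equation \eqref{eq:state} is \emph{null controllable} at time $T$ if for every $y_0\in H$ some control gives $y(T)=0$ a.s. The \emph{cost} $K(T)$ is the least constant for which this is possible with $\|u\|_{0,T}\le K(T)\|y_0\|$. The equation is \emph{approximately controllable} at time $T$ if, for every $y_0\in H$, the terminal states are dense in $L^2(\Omega,\mathscr F_T;H)$.
\end{defn}

Put $v=u+\rho_1y$ and then multiply $y$ and $v$ by $e^{-\lambda_0t}$. Keeping the same letters, we obtain
\begin{equation}\label{eq:red}
dy=[-Ly+\eta\,\E y+\beta v]\,dt+[\sigma\,\E y+\gamma v]\,dW,\qquad L=-\operatorname{div}(a\nabla)-c+\beta\rho_1+\lambda_0 .
\end{equation}
We choose $\lambda_0\in\R$ so that $L\ge0$, and write $S(t)=e^{-tL}$. For fixed $y_0$ the map $u\mapsto v$ is a bijection, and $\|u\|_{0,T}\le C(\|v\|_{0,T}+\|y_0\|)$ uniformly for $T\le1$. So it suffices to study \eqref{eq:red}. Its adjoint is the MF-BSPDE
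\begin{equation}\label{eq:adj}
dp=\big(Lp-\E[\eta p+\sigma q]\big)dt+q\,dW,\qquad p(T)=\xi\in L^2(\Omega,\mathscr F_T;H).
\end{equation}
It has a unique solution with $p$ in the same class as $y$ and $q\in\mathcal M^2_{\mathscr F}(0,T;H)$; see Tang and Meng (2016, Section 4). We call $g=\beta p+\gamma q$ the \emph{observation}.

\begin{lem}[{\bf Duality}]\label{lem:dual}
Let Assumption \ref{ass:1} hold. Equation \eqref{eq:red} is null controllable at time $T$ if and only if $\|p(0)\|\le K\|g\|_{0,T}$ for some $K$ and all $\xi$, and the least such $K$ is its cost. It is approximately controllable at time $T$ if and only if $g=0$ implies $\xi=0$.
\end{lem}

\begin{proof}
It\^o's formula gives $\E(y(T),\xi)=(y_0,p(0))+\E\int_0^T(v,g)\,dt$. Thus $\xi\mapsto p(0)$ and $\xi\mapsto g$ are the adjoints of $y_0\mapsto y(T)$ and $v\mapsto y(T)$. Apply Douglas' range inclusion lemma and the usual criterion for dense range.
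\end{proof}

A solution of $dp=Lp\,dt+q\,dW$ will be called \emph{free}. The free solution with terminal value $\xi=\E\xi+\int_0^TZ\,dW$ is $\big(S(T-t)\E[\xi|\mathscr F_t],\,S(T-t)Z(t)\big)$. The mean-field term in \eqref{eq:adj} is deterministic. Hence, with $m=\E p$ and $\tilde p=p-m$, the pair $(\tilde p,q)$ is free and
\begin{equation}\label{eq:mean}
m'=(L-\bar\eta)m-\E[\eta\tilde p+\sigma q].
\end{equation}

Expand $\xi$ in iterated It\^o integrals, with kernels $\xi_0=\E\xi$ and $\xi_n\in L^2(\Sigma_n;H)$, where $\Sigma_n=\{\mathbf t:0<t_1<\dots<t_n<T\}$. By the formula for free solutions, the kernel of order $n$ of $g(t)$ is $g_{n+1}(\cdot,t)$, where
\begin{align}
g_1(t)&=\beta m(t)+\gamma S(T-t)\xi_1(t),\label{eq:g1}\\
g_{n+1}(\mathbf t,t)&=\beta S(T-t)\xi_n(\mathbf t)+\gamma S(T-t)\xi_{n+1}(\mathbf t,t),\qquad n\ge1.\label{eq:gn}
\end{align}
If $(p,q)$ is itself free, then $p(0)=S(T)\xi_0$ and \eqref{eq:gn} also holds for $n=0$. The It\^o isometry gives
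\begin{equation}\label{eq:iso}
\|\xi\|_\Omega^2=\sum_{n\ge0}\|\xi_n\|^2_{L^2(\Sigma_n;H)},\qquad \|g\|_{0,T}^2=\sum_{n\ge1}\|g_n\|^2_{L^2(\Sigma_n;H)} .
\end{equation}

\section{Observability of the Mean-Field Backward Equation}

Throughout this section, Assumption \ref{ass:1} and condition \eqref{eq:crit} hold. Thus every nontrivial real linear combination of $\beta$ and $\gamma$ is thick. We begin with a deterministic estimate for the recursion suggested by \eqref{eq:gn}.

\begin{lem}[{\bf Spectral inequality for chains}]\label{lem:chain}
There are $\theta>0$ and $C_1$ such that, for all sufficiently large integers $M$ and all $\phi_0,\dots,\phi_M\in H$,
\[
\|\phi_0\|\le C_1^M\Big(\max_{n<M}\|\beta\phi_n+\gamma\phi_{n+1}\|+\max_{n\le M}\|(I-\Pi_{\theta M})\phi_n\|\Big).
\]
\end{lem}

\begin{proof}
A positive lower bound for $|\beta\cos\vartheta+\gamma\sin\vartheta|$ on a set persists, halved, for nearby $\vartheta$. By compactness of the circle, there are $\delta>0$ and thick sets $E_\vartheta$, taken from a finite family, such that
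\[
|\beta\cos\vartheta+\gamma\sin\vartheta|\ge\delta\quad\text{on }E_\vartheta .
\]
Let $C_0$ be a constant in \eqref{eq:spec} valid for all these sets. Write $(\gamma,-\beta)=R(\cos\alpha,\sin\alpha)$ with measurable $R\ge0$ and $\alpha$, and put $G=\{R\ge\delta\}$. The last display says that $R|\sin(\alpha-\vartheta)|\ge\delta$ on $E_\vartheta$. Hence $E_\vartheta\subset G$ and
\begin{equation}\label{eq:nu}
|\cos(\alpha-\vartheta)|\le\nu:=\big(1-\delta^2/\|R\|_\infty^2\big)^{1/2}<1\quad\text{on }E_\vartheta .
\end{equation}
Choose $\theta>0$ with $\nu e^{C_0\theta}<1$. Since $\beta$ and $\gamma$ are bounded, it suffices to treat $\phi_n\in\Pi_{\theta M}H$. The general case follows by projecting and enlarging $C_1$.

On $G$ put $e_n=\phi_{n+1}\cos\alpha-\phi_n\sin\alpha=(\beta\phi_n+\gamma\phi_{n+1})/R$. Define $f\in L^2(G)$ by $f=\phi_0/\cos^M\alpha$ where $|\cos\alpha|\ge|\sin\alpha|$, and by $f=\phi_M/\sin^M\alpha$ elsewhere. Solve the recursion upward from $\phi_0$ in the first case and downward from $\phi_M$ in the second. The multiplier has modulus at most one in both cases, so
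\[
|\phi_n-f\cos^{M-n}\alpha\,\sin^n\alpha|\le\sqrt2\sum_{j<M}|e_j|\quad\text{on }G,\qquad 0\le n\le M .
\]
Now consider
\[
F_\vartheta=\sum_{n=0}^M\binom Mn\cos^{M-n}\vartheta\,\sin^n\vartheta\;\phi_n\in\Pi_{\theta M}H .
\]
The binomial formula gives
\[
\|F_\vartheta-f\cos^M(\alpha-\vartheta)\|_G\le\eps:=2^{(M+1)/2}\delta^{-1}M\max_{n<M}\|\beta\phi_n+\gamma\phi_{n+1}\| .
\]
By \eqref{eq:spec} on $E_\vartheta$ and \eqref{eq:nu},
\begin{equation}\label{eq:F}
\|F_\vartheta\|\le C_0e^{C_0\theta M}\big(\nu^M\|f\|_G+\eps\big).
\end{equation}
The average of $\cos^{2M}$ over the circle is $4^{-M}\binom{2M}M\ge(2M+1)^{-1}$. Averaging $\|f\cos^M(\alpha-\vartheta)\|_G^2$ in $\vartheta$ therefore yields
\[
\|f\|_G\le\sqrt{2M+1}\,\Big[C_0e^{C_0\theta M}\big(\nu^M\|f\|_G+\eps\big)+\eps\Big].
\]
For large $M$, the coefficient of $\|f\|_G$ on the right is at most $1/2$. Thus $\|f\|_G\le C^M\eps$. Since $F_0=\phi_0$, inequality \eqref{eq:F} finishes the proof.
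\end{proof}

The exact recursion would be obtained by restricting the kernels to $t_1=\dots=t_n=0$. Square-integrable kernels have no such trace, so we replace it by polynomial extrapolation.

\begin{lem}[{\bf Interpolation inequality}]\label{lem:step}
There is $C_2$ with the following property. If $0<\tau\le1$, $M\ge9$ is an integer and $\tau M\ge C_2\log M$, then every free solution on $[t,t+\tau]$ satisfies
\begin{equation}\label{eq:step}
\|p(t)\|_\Omega\le M^{3M}\|g\|_{t,t+\tau}+M^{-16M}\|p(t+\tau)\|_\Omega .
\end{equation}
\end{lem}

\begin{proof}
It suffices to take $t=0$, $T=\tau$ and $\xi=p(\tau)$. The general case follows by freezing the path up to time $t$, using the independent increments after $t$, and applying Minkowski's inequality. Note that $M\ge C_2$, so $M$ is as large as we wish.

Put $h=\tau/(2M)$ and $D=20M$. With $\ell_j$ the Legendre polynomials, let
\[
\kappa(r)=\frac1h\sum_{j<D}(2j+1)\ell_j(1-2r/h),\qquad 0<r<h .
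\]
Then $\int_0^h\kappa Q\,dr=Q(0)$ for every polynomial $Q$ of degree less than $D$. Moreover, if $C_2\ge800$,
\[
\|\kappa\|_{L^2(0,h)}=D/\sqrt h\le M^2,\qquad\|\kappa\|_{L^1(0,h)}\le D .
\]
For $1\le n\le M$ and $f\in L^2(\Sigma_n;H)$, define
\[
\langle f\rangle_n=\int_{(0,h)^n}\kappa(r_1)\cdots\kappa(r_n)\,f(r_1,r_1+r_2,\dots,r_1+\dots+r_n)\,dr .
\]
Only points with $t_n\le nh$ enter this integral, and $\|\langle f\rangle_n\|\le M^{2M}\|f\|_{L^2(\Sigma_n;H)}$. Set
\[
\psi_0=\xi_0,\qquad\psi_n=\langle S(nh-t_n)\xi_n\rangle_n,\qquad\phi_n=S(\tau-nh)\psi_n .
\]
Then $\phi_0=p(0)$ and $\|\psi_n\|\le M^{2M}\|\xi\|_\Omega$. Since $\tau-nh\ge\tau/2$, for $C_2\ge40/\theta^2$ we have
\begin{equation}\label{eq:tail}
\|(I-\Pi_{\theta M})\phi_n\|\le e^{-\tau\theta^2M^2/2}M^{2M}\|\xi\|_\Omega\le M^{-18M}\|\xi\|_\Omega .
\end{equation}

For $0\le n<M$, formula \eqref{eq:gn} gives
\[
\langle g_{n+1}\rangle_{n+1}=\beta\phi_n+\gamma\phi_{n+1}+\beta\,\chi_n(L)\psi_n,\qquad
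\chi_n(\lambda)=e^{-(\tau-nh)\lambda}\Big(\int_0^h\kappa(r)e^{r\lambda}dr-1\Big).
\]
Subtract from $e^{r\lambda}$ its Taylor polynomial in $r$ of degree $D-1$. Using $\tau-nh-h\ge\tau/2$ and $x^De^{-x}\le D!$, we find for $\lambda\ge0$ that
\[
|\chi_n(\lambda)|\le De^{-\tau\lambda/2}\frac{(h\lambda)^D}{D!}\le D\Big(\frac{2h}\tau\Big)^D=20M\cdot M^{-20M}.
\]
Consequently
\[
\|\beta\phi_n+\gamma\phi_{n+1}\|\le M^{2M}\|g\|_{0,\tau}+20M\|\beta\|_\infty M^{-18M}\|\xi\|_\Omega .
\]
Insert this and \eqref{eq:tail} into Lemma \ref{lem:chain}. For large $M$ we have $C_1^M(1+20M\|\beta\|_\infty)\le M^M$, and \eqref{eq:step} follows.
\end{proof}

\begin{lem}[{\bf Observability of free solutions}]\label{lem:free}
There is $C$ such that every free solution on $[t,t+\tau]$, $0<\tau\le1$, satisfies
\[
\|p(t)\|_\Omega\le\Gamma(\tau)\|g\|_{t,t+\tau},\qquad\Gamma(\tau)=\exp\big(C\tau^{-1}\log^2(e/\tau)\big).
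\]
\end{lem}

\begin{proof}
Choose an integer $M_0\ge9$ with $\tau M_0\ge2C_2\log M_0$ and $M_0\le C\tau^{-1}\log(e/\tau)$. Put $M_j=3^jM_0$ and $T_j=t+\tau(1-2^{-j})$. Then
\[
(T_{j+1}-T_j)M_j\ge C_2(3/2)^j\log M_0\ge C_2\log M_j ,
\]
so Lemma \ref{lem:step} applies on $[T_j,T_{j+1}]$. Let $b_j=M_j^{-3M_j}\|p(T_j)\|_\Omega$. Since $M_{j+1}^{3M_{j+1}}\le M_j^{18M_j}$,
\[
b_j\le\|g\|_{t,t+\tau}+M_j^{-19M_j}\|p(T_{j+1})\|_\Omega\le\|g\|_{t,t+\tau}+\tfrac12b_{j+1}.
\]
The sequence $b_j$ is bounded. Hence $\|p(t)\|_\Omega\le2M_0^{3M_0}\|g\|_{t,t+\tau}$, which is the assertion.
\end{proof}

\begin{thm}[{\bf Observability theorem of MF-BSPDE}]\label{thm:obs}
Let Assumption \ref{ass:1} and \eqref{eq:crit} hold. There is $C$ such that, for $0<T\le1$, every solution of \eqref{eq:adj} satisfies
\begin{equation}\label{eq:obs}
\|p(0)\|\le\exp\big(CT^{-1}\log^2(e/T)\big)\|g\|_{0,T}.
\end{equation}
Moreover, for every $T>0$, $g=0$ implies $\xi=0$.
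\end{thm}

\begin{proof}
Let $T>0$ and $0<t_0<T$ with $T-t_0\le1$. Let $\mathcal Q$ be the orthogonal projection in $L^2(\Omega;H)$ that deletes the kernel of order zero and multiplies every other kernel by $1_{\{t_1<t_0\}}$. On $[t_0,T]$, the pair $(\mathcal Qp,\mathcal Qq)$ has the same kernels as the free solution with terminal value $\mathcal Q\xi$. Its observation is $\mathcal Qg$, and $\mathcal Qp(t_0)=\tilde p(t_0)$. Lemma \ref{lem:free} gives
\begin{equation}\label{eq:fluct}
\|\tilde p(t_0)\|_\Omega\le\Gamma(T-t_0)\|g\|_{0,T}.
\end{equation}
Since $(\tilde p,q)$ is free and $L\ge0$, It\^o's formula also gives
\[
\|\tilde p(t)\|_\Omega^2+\|q\|_{t,t_0}^2\le\|\tilde p(t_0)\|_\Omega^2,\qquad t\le t_0 .
\]

Now take $T\le1$ and $t_0=T/2$, and put $\eps=\Gamma(T/2)\|g\|_{0,T}$. By the last two estimates, the source term in \eqref{eq:mean} and the function $\beta m=\E g-\gamma\E q$ both have norm at most $C\eps$ in $L^2(0,t_0;H)$. By Duhamel's formula, $m$ differs from
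\[
m_0(t)=e^{-(t_0-t)(L-\bar\eta)}m(t_0)
\]
by at most $C\eps$ in $C([0,t_0];H)$. Apply \eqref{eq:detobs} to the operator $L-\bar\eta$ and a thick set $\{|\beta|\ge\delta\}$. We get $\|m_0(0)\|\le Ce^{C/T}\eps$. Since $p(0)=m(0)$, this proves \eqref{eq:obs}.

Finally, let $T>0$ and $g=0$. Letting $t_0\uparrow T$ in \eqref{eq:fluct} shows that $\xi$ is deterministic. Hence $\tilde p=q=0$ and $p(0)=e^{-T(L-\bar\eta)}\xi$. Inequality \eqref{eq:obs} on $[0,\min(T,1)]$ gives $p(0)=0$. A self-adjoint semigroup is injective, so $\xi=0$.
\end{proof}

\section{Null Controllability of the Mean-Field Equation}

\subsection{A Sufficient Condition}

\begin{thm}[{\bf Sufficient condition}]\label{thm:suff}
Let Assumption \ref{ass:1} and \eqref{eq:crit} hold. Then \eqref{eq:state} is null controllable and approximately controllable at every time $T>0$, and
\[
K(T)\le\exp\big(CT^{-1}\log^2(e/T)\big),\qquad0<T\le1 .
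\]
\end{thm}

\begin{proof}
Combine Lemma \ref{lem:dual} and Theorem \ref{thm:obs}. For $T>1$, reach zero at time $1$ and then switch the control off.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

\begin{lem}\label{lem:gir}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, let $s\in\R$, and put $k=\eta-s\sigma$. If the solution of \eqref{eq:red} satisfies $y(T)=0$, then $\mu=\E y$ satisfies, for every $t\in[0,T]$,
\begin{equation}\label{eq:gir}
S(T-t)\mu(t)+\int_t^TS(T-r)k\mu(r)\,dr=-\int_t^TS(T-r)(\beta-s\gamma)v^t(r)\,dr
\end{equation}
for some $v^t$ with $\int_t^T\|v^t\|^2dr\le e^{s^2T}\|v\|_{0,T}^2$. If moreover $\beta=s\gamma$, then $y_0=0$.
\end{lem}

\begin{proof}
Equation \eqref{eq:red} can be written as
\[
dy=[-Ly+k\mu+(\beta-s\gamma)v]\,dr+(\sigma\mu+\gamma v)(dW+s\,dr).
\]
For $r\ge t$ put $\mathcal E(r)=\exp\big(-s(W(r)-W(t))-s^2(r-t)/2\big)$ and $v^t=\E[\mathcal Ev]$. By It\^o's formula, $Y=\E[\mathcal Ey]$ solves
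\[
Y'=-LY+k\mu+(\beta-s\gamma)v^t,\qquad Y(t)=\mu(t),\qquad Y(T)=0 .
\]
The stochastic integral has mean zero because $\sup_r\mathcal E(r)$ is square integrable. Duhamel's formula gives \eqref{eq:gir}, and the Cauchy--Schwarz inequality bounds $v^t$.

Now let $\mu\in\mathcal W$ be any function for which the left side of \eqref{eq:gir} vanishes on $[0,T]$. Then $\mu(T)=0$, and differentiation gives $S(T-t)(\mu'+L\mu-k\mu)=0$ for a.e.\ $t$. Since $S(T-t)$ is injective on $V^*$, we have $\mu(t)=e^{-t(L-k)}\mu(0)$, and hence $\mu(0)=0$. This applies to $\E y$ when $\beta=s\gamma$.
\end{proof}

\begin{thm}[{\bf Null controllability criterion}]\label{thm:iff}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $T>0$. Then \eqref{eq:state} is null controllable at time $T$ if and only if $\beta-s\gamma$ is thick for every $s\in\R$.
\end{thm}

\begin{proof}
Only necessity remains. Suppose that \eqref{eq:red} is null controllable and that $\beta-s\gamma$ is not thick. Choose $x_j$ so that $\{|\beta-s\gamma|\ge1/j\}\cap B(x_j,j)$ has measure at most $1/j$. A subscript $j$ on a coefficient or operator denotes translation by $x_j$. Then $\beta_j-s\gamma_j\to0$ in $L^2_{\rm loc}$. Along a subsequence, $a_j$ converges locally uniformly, while the potentials of $L_j$ and the functions $k_j=\eta_j-s\sigma_j$ converge weak-$*$ in $L^\infty$. The limits define $L_\infty$, $S_\infty$ and $k_\infty$.

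We use the following consequence of the Aubin--Lions lemma. If $z_j\rightharpoonup z$ in $\mathcal W$, then $z_j(t)\rightharpoonup z(t)$ in $H$ for every $t$, and $z_j\to z$ in $L^2((0,T)\times B)$ for every ball $B$. In particular, $f_jz_j\rightharpoonup fz$ in $L^2(0,T;H)$ whenever $f_j\to f$ weak-$*$ in $L^\infty$.

For $\varphi\in H$, the functions $S_j(\cdot)\varphi$ are bounded in $\mathcal W$, and every weak limit therefore solves the limiting equation. Thus $S_j(t)\varphi\rightharpoonup S_\infty(t)\varphi$ for all $t\ge0$. The convergence is strong because $\|S_j(t)\varphi\|^2=(S_j(2t)\varphi,\varphi)$. It follows that $(\beta_j-s\gamma_j)S_j(t)\varphi\to0$ in $H$.

Fix $y_0\ne0$. The translated systems all have the same finite cost, so they steer $y_0$ to zero with a bounded sequence of controls $v_j$. The means satisfy $\mu_j'=-L_j\mu_j+\eta_j\mu_j+\beta_j\E v_j$. Hence a subsequence converges weakly in $\mathcal W$ to some $\mu$ with $\mu(0)=y_0$. Pair \eqref{eq:gir} for the $j$-th system with $\varphi$ and pass to the limit. By the preceding convergences and dominated convergence in time,
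\[
S_\infty(T-t)\mu(t)+\int_t^TS_\infty(T-r)k_\infty\mu(r)\,dr=0,\qquad0\le t\le T .
\]
The last paragraph of the proof of Lemma \ref{lem:gir} gives $\mu(0)=0$, a contradiction.
\end{proof}

\begin{rem}
For $a=I$ on a bounded connected smooth domain with Dirichlet conditions, Lemma \ref{lem:spec} holds for every set of positive measure (Theorems 2.3 and 2.4 of the same reference). Section 4 and Lemma \ref{lem:gir} then apply unchanged, with ``thick'' meaning ``not zero a.e.''. Under Assumptions \ref{ass:1} and \ref{ass:2} read in this way, null controllability is equivalent to the linear independence of $\beta$ and $\gamma$.
\end{rem}

\subsection{Sharpness of the Cost}

\begin{thm}[{\bf Lower bound for the cost}]\label{thm:cost}
The equation $dy=(\Delta y+u\cos x_1)\,dt+u\,dW$ satisfies Assumption \ref{ass:1} and \eqref{eq:crit}, and
\[
K(T)\ge\exp\Big(\frac{\log^2(1/T)}{16\,T}-1\Big),\qquad0<T<1 .
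\]
\end{thm}

\begin{proof}
Here $L=-\Delta$, $\gamma=1$ and $\beta=\cos x_1$. Each $\beta-s$ is periodic and nonzero, hence thick. Take $\pi_0\in H$ of norm one with Fourier support in the unit ball. With $t_0=0$, define
\[
\pi_{n+1}(t_1,\dots,t_{n+1})=-\beta\,e^{(t_{n+1}-t_n)L}\pi_n(t_1,\dots,t_n).
\]
The Fourier support of $\pi_n$ lies in the ball of radius $n+1$. So the definition makes sense, and $\|\pi_M\|\le e^{TM^2}$ on $\Sigma_M$ for $M\ge1$.

Let $\xi_n=e^{(T-t_n)L}\pi_n$ for $n<M$ and $\xi_n=0$ for $n\ge M$. Then $p(0)=\pi_0$. By \eqref{eq:gn}, $g_M=-\pi_M$ and all other $g_n$ vanish. Hence $\|g\|_{0,T}\le T^{M/2}e^{TM^2}$ by \eqref{eq:iso}. With $b=\log(1/T)$ and $M=\lceil b/(4T)\rceil$,
\[
\log\|g\|_{0,T}\le T\Big(M-\frac b{4T}\Big)^2-\frac{b^2}{16T}\le1-\frac{b^2}{16T}.
\]
Lemma \ref{lem:dual} gives the result.
\end{proof}

\section{An Application: The Cauchy Problem with Equal Gains}

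\subsection{The LQ Problem with a Large Terminal Weight}

Multiply the terminal cost in Tang and Meng (2016, Section 6.2) by $n$. The value becomes
\[
\mathcal V_n(y_0)=\inf_u\E\Big[n\|y(T)\|^2+n\|\E y(T)\|^2+\int_0^T\big(\|y\|^2+\|\E y\|^2+\|u\|^2\big)dt\Big].
\]

\begin{cor}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold with $\gamma=1$ and $\beta=1+\eps\cos x_1$. If $\eps=0$, no $y_0\ne0$ can be steered to zero, and $\mathcal V_n(y_0)\to\infty$ for every such $y_0$. If $\eps\ne0$, then $\sup_n\mathcal V_n(y_0)\le C\|y_0\|^2$.
\end{cor}

\begin{proof}
If the nondecreasing sequence $\mathcal V_n(y_0)$ is bounded, almost optimal controls are bounded and their terminal states tend to zero. A weak limit then steers $y_0$ to zero. For $\eps=0$, Lemma \ref{lem:gir} excludes this unless $y_0=0$. For $\eps\neq0$, use the control of Theorem \ref{thm:suff}.
\end{proof}

\subsection{Approximate Controllability Created by the Mean Field}

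\begin{ass}\label{ass:3}
Assumptions \ref{ass:1} and \ref{ass:2} hold, $\beta=\gamma=1$, $a=I$, and $c-\rho$ is constant.
\end{ass}

We keep this assumption for the rest of the section and choose $\lambda_0$ so that $L=-\Delta$. Put $k=\eta-\sigma$ and $P=\Delta+k$, a self-adjoint operator in $H$. We call $\varphi\in H\setminus\{0\}$ a \emph{$T$-obstruction} if
\begin{equation}\label{eq:obst}
e^{\tau P}\varphi=e^{\tau\Delta}\psi(\tau)\ \text{ for a.e. }\tau\in(0,T),\quad\text{with some }\psi\in L^2(0,T;H).
\end{equation}

\begin{lem}\label{lem:obst}
Equation \eqref{eq:state} is approximately controllable at time $T$ if and only if there is no $T$-obstruction.
\end{lem}

\begin{proof}
Suppose that $g=p+q=0$. Then \eqref{eq:mean} gives $m(t)=e^{(T-t)P}\xi_0$, and \eqref{eq:g1}--\eqref{eq:gn} become
\begin{equation}\label{eq:ker}
e^{(T-t)\Delta}\xi_1(t)=-e^{(T-t)P}\xi_0,\qquad\xi_n(\mathbf t)=(-1)^{n-1}\xi_1(t_1),\quad n\ge1 .
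\end{equation}
So if $\xi\ne0$, then $\xi_0\ne0$ and $\xi_0$ is a $T$-obstruction.

Conversely, given \eqref{eq:obst}, put $\xi_0=\varphi$ and $\xi_1(t)=-\psi(T-t)$, and define the other kernels by \eqref{eq:ker}. They are the kernels of a square-integrable $\xi$, because
\[
\sum_{n\ge1}\|\xi_n\|^2_{L^2(\Sigma_n;H)}=\int_0^Te^{T-t}\|\xi_1(t)\|^2dt .
\]
The corresponding solution has $\E q(t)=-e^{(T-t)P}\varphi$. Uniqueness in \eqref{eq:mean} gives $m(t)=e^{(T-t)P}\varphi$, and then $g=0$. Apply Lemma \ref{lem:dual}.
\end{proof}

A $T$-obstruction is also one for every smaller time. Let $T^*\in[0,\infty]$ be the supremum of the times that admit an obstruction, with $\sup\emptyset=0$. Approximate controllability then holds for $T>T^*$ and fails for $0<T<T^*$.

\begin{lem}\label{lem:hol}
Let $\varphi$ be a $T$-obstruction. Put $\varphi_1=\int_0^{T/2}e^{rP}\varphi\,dr$ and $w(\tau)=e^{\tau P}\varphi_1$. Then $w(1)\ne0$, and $w$ extends holomorphically to $\{\operatorname{Re}\tau>0\}\times\mathbb C^d$ with
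\begin{equation}\label{eq:growth}
|w(\tau,z)|\le\exp\big(C|\tau|(1+|z|)^2\big)\qquad\text{if }|\tau-1|\le\tfrac12\text{ or }\tau\in[1,\infty).
\end{equation}
\end{lem}

\begin{proof}
The vector $\varphi_1$ is obtained from $\varphi$ by a strictly positive function of $P$. So their spectral measures are equivalent, and $w(1)\ne0$.

With $b=\|k\|_\infty$, the function $e^{-b\tau}w(\tau)$ is bounded and holomorphic in the right half-plane, with values in the complexification of $H$. On the segment $\mathcal I=[T/4,T/2]$ we have $w(\tau)=\int_\tau^{\tau+T/2}e^{r\Delta}\psi(r)\,dr$, so $\|(I-\Pi_N)w(\tau)\|\le Ce^{-TN^2/4}$ there. Let $\varpi$ be the harmonic measure of $\mathcal I$ in the slit half-plane, extended by $1$ on $\mathcal I$. The two-constants theorem gives
\[
\|(I-\Pi_N)w(\tau)\|\le C\exp\big(b\operatorname{Re}\tau-TN^2\varpi(\tau)/4\big),\qquad N\ge0 .
\]
Split the Fourier inversion integral into shells of radii $N$ and $N+1$. This gives the holomorphic extension and the bound
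\[
|w(\tau,z)|\le Ce^{b\operatorname{Re}\tau}\sum_{N\ge0}(N+1)^{d/2}e^{(N+1)|z|-TN^2\varpi(\tau)/4}
\le C\exp\Big(b\operatorname{Re}\tau+\frac{C(1+|z|)^2}{\varpi(\tau)}\Big).
\]
The function $\varpi$ is continuous and positive. Harnack's inequality in $\{\operatorname{Re}\tau>T/2\}$ gives $\varpi(\tau)\ge1/(C\tau)$ for large real $\tau$. This proves \eqref{eq:growth}.
\end{proof}

\begin{thm}[{\bf Minimal time theorem}]\label{thm:time}
Let Assumption \ref{ass:3} hold.
\begin{enumerate}
\item[(i)] If $k$ is constant, then $T^*=\infty$.
\item[(ii)] If $k$ is nonconstant, then $T^*=0$ unless $k$ agrees a.e.\ with a meromorphic function on $\mathbb C^d$ that is not entire. In particular, $T^*=0$ for $k=\cos x_1$ and for every nonzero compactly supported $k$.
\item[(iii)] If $d=1$ and $k$ is nonconstant, then
\[
T^*=\sup\Big\{\tau>0:\ \int_\R e^{2\tau\zeta^2}|\hat f(\zeta)|^2d\zeta<\infty\ \text{ for some eigenfunction }f\in H\text{ of }P\Big\}.
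\]
\item[(iv)] For $d=1$ and every $T_0\in(0,\infty)$, there is a smooth, bounded, positive $k$ with $T^*=T_0$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Every $\varphi\neq0$ satisfies \eqref{eq:obst} with $\psi(\tau)=e^{k\tau}\varphi$.

(ii) Suppose that an obstruction exists, and take $w$ from Lemma \ref{lem:hol}. For $\tau>0$ and a.e.\ real $x$,
\begin{equation}\label{eq:kw}
kw=\partial_\tau w-\Delta w .
\end{equation}
Taking $\tau=1$ shows that $k$ agrees a.e.\ with a quotient of entire functions. By the identity theorem, \eqref{eq:kw} holds for complex arguments. It remains to exclude that $k$ is entire.

Suppose that it is, and let $\Lambda(r)=\max_{|z|_\infty\le r}|k(z)|$. Being nonconstant and bounded on $\R^d$, $k$ is not a polynomial. Hence $\log\Lambda(r)/\log r\to\infty$. By Borel's classical argument, there are arbitrarily large $r$ with
\[
\Lambda\big(r+\Lambda(r)^{-1/4}\big)\le2\Lambda(r).
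\]
Indeed, otherwise the iteration $r_{j+1}=r_j+\Lambda(r_j)^{-1/4}$ would stay bounded while $\Lambda(r_j)\to\infty$.

For such an $r$, write $\Lambda=\Lambda(r)$ and $\delta=\Lambda^{-1/4}/12$. Choose $z_0$ with $|z_0|_\infty\le r$ and $|k(z_0)|=\Lambda$. The Schwarz lemma gives $|k|\ge\Lambda/2$ for $|z-z_0|_\infty\le2\delta$. Let $\Phi(t)$ be the maximum of $|w|$ over $|\tau-1|\le t$, $|z-z_0|_\infty\le t$, and put $h=(12d/\Lambda)^{1/2}$. For $h\le t\le2\delta$, equation \eqref{eq:kw} and Cauchy's estimates give
\[
\Phi(t-h)\le\frac2\Lambda\Big(\frac1h+\frac{2d}{h^2}\Big)\Phi(t)\le\frac12\Phi(t).
\]
Iterating $\lfloor\delta/h\rfloor$ times and using \eqref{eq:growth}, we get $\log\Phi(\delta)\le Cr^2-C'\Lambda^{1/4}$. Apply Hadamard's three-circles theorem to $w(1,\cdot)$ on the polydiscs of radii $\delta,2r,4r$ centered at $z_0$. Since $\log(4r/\delta)\le\log\Lambda$ for large $r$,
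\[
\log|w(1,z)|\le Cr^2-C'\Lambda^{1/4}/\log\Lambda,\qquad|z|_\infty\le r .
\]
The right side tends to $-\infty$ along the chosen radii. Thus $w(1)=0$, a contradiction.

(iii) Denote the supremum by $T_1$. The integral is finite exactly when $f\in e^{\tau\Delta}H$. An eigenfunction in $e^{T\Delta}H$ is a $T$-obstruction, so $T^*\ge T_1$. Conversely, let $\varphi$ be a $T$-obstruction. We show that it is a finite sum of eigenfunctions.

By (ii), $k$ has a pole. Since $k$ is real and bounded on $\R$, its poles are nonreal and come in conjugate pairs. Choose poles $x_0\pm il$, $l>0$, with no pole on the open segment joining them. Let $z_*$ be either one. By \eqref{eq:kw}, $w(\tau,z_*)=0$ for all $\tau$. Let $n\ge1$ be the least order of this zero as $\tau$ varies. Then $\partial_\tau w$ vanishes at $z_*$ to order at least $n$, and \eqref{eq:kw} gives
\[
k(z)=-n(n-1)(z-z_*)^{-2}+O(|z-z_*|^{-1}).
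\]
Hence $k_0(t)=k(x_0+it)$ satisfies
\[
|k_0(t)|\le C(l-|t|)^{-2},\qquad\operatorname{Re}k_0(t)\ge-C(l-|t|)^{-1},\qquad|t|<l .
\]
By Hardy's inequality, the form $\int_{-l}^l(|f'|^2+k_0|f|^2)\,dt$ is bounded on $H^1_0(-l,l)$, and its real part is at least $\frac12\int|f'|^2-C\int|f|^2$. The associated operator $B$ has compact resolvent, and $-B$ generates an analytic semigroup. In particular, $e^{-B}$ is compact.

Put $X(\tau)=w(\tau,x_0+i\,\cdot)\in H^1_0(-l,l)$. On the vertical segment the second derivative changes sign, so \eqref{eq:kw} says that $X(\tau)\in D(B)$ and $\partial_\tau X=BX$. Therefore, for $\tau\ge1$ and $j\in\mathbb N$,
\[
X(\tau)=e^{-jB}X(\tau+j),\qquad\|X(\tau+j)\|_{L^2(-l,l)}\le e^{C_3(\tau+j)},
\]
where the bound comes from \eqref{eq:growth}. Let $\mathcal R$ be the finite-rank Riesz projection of $e^{-B}$ for its eigenvalues of modulus at least $e^{-C_3-1}$. Applying $I-\mathcal R$ and letting $j\to\infty$ gives $X(\tau)=\mathcal RX(\tau)$. An entire function is determined by its values on a segment, so the vectors $e^{jP}\varphi_1$, $j\ge1$, are linearly dependent. Thus the spectral measure of $\varphi_1$, and hence that of $\varphi$, has finite support.

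Write $\varphi=\sum_{j=1}^Jf_j$ with $Pf_j=\lambda_jf_j$, $f_j\ne0$ and distinct $\lambda_j$. Given $0<\tau_0<T$, choose distinct $\tau_1,\dots,\tau_J\in(\tau_0,T)$ at which \eqref{eq:obst} holds. Then $\sum_je^{\tau_i\lambda_j}f_j\in e^{\tau_0\Delta}H$ for each $i$. The generalized Vandermonde matrix $(e^{\tau_i\lambda_j})$ is invertible, so each $f_j$ lies in $e^{\tau_0\Delta}H$. Hence $T\le T_1$, which proves (iii).

(iv) Let $\Theta$ be the kernel of $e^{T_0\Delta}$. For small $\eps>0$ put
\[
f=\Theta*e^{-\eps|\cdot|},\qquad k=2\eps\,\Theta/f .
\]
Since $f''=\eps^2f-2\eps\Theta$, we have $Pf=\eps^2f$. The transform $\hat f$ is a multiple of $e^{-T_0\zeta^2}/(\eps^2+\zeta^2)$, so $f\in e^{\tau\Delta}H$ exactly when $\tau\le T_0$. For small $\eps$ we have $f\ge\frac12e^{-\eps|x|}$. Hence $0<k\le4\eps e^{\eps|x|}\Theta$, and we can arrange that $\int|x|k\,dx<1$.

By (iii), it remains to show that $P$ has no real eigenfunction $f_1$ orthogonal to $f$. Since $k\in L^1$, the operator $P$ has no negative eigenvalue: the corresponding solutions are asymptotically trigonometric. Since $f>0$, the function $f_1$ has a zero $x_*$. As $k$ is even, we may assume $x_*\ge0$. Integration by parts and the bound $f_1(x)^2\le x\int_{x_*}^\infty|f_1'|^2$ for $x\ge x_*$ give
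\[
\int_{x_*}^\infty|f_1'|^2dx\le\int_{x_*}^\infty kf_1^2\,dx\le\Big(\int|x|k\,dx\Big)\int_{x_*}^\infty|f_1'|^2dx .
\]
So $f_1$ vanishes on a half-line, and therefore everywhere.
\end{proof}

\section{Conclusion}

Under Assumptions \ref{ass:1} and \ref{ass:2}, one control shared by the drift and the diffusion steers \eqref{eq:state} to zero exactly when every $\beta-s\gamma$ is thick. The worst-case logarithm of the cost has order $T^{-1}\log^2(1/T)$ as $T\to0$. The mean-field terms do not affect this criterion. Under Assumption \ref{ass:3}, however, they alone decide approximate controllability, and they can impose any positive waiting time.

We have not treated first-order terms, or random or time-dependent $a,c,\rho$, all of which Tang and Meng allow. Theorem \ref{thm:time} also leaves open the critical time $T=T^*$, and the value of $T^*$ for meromorphic $k$ with poles when $d\ge2$.

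\end{document}
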